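\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tb}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Poly}{\mathbb{P}}
\newcommand{\row}{\mathbf{e}}

\title{Worst-case error bounds\\ for conjugate gradient methods applied to\\
shifted positive definite linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McLean and Thom\'ee proved a Chebyshev-type error bound, containing the
factor $\sec(\frac12\arg z)$, for the conjugate gradient (Galerkin) method
applied to $zw+Aw=g$, with $A$ Hermitian positive definite and
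$|\arg z|<\pi$. They left open the case of a general preconditioner.
For the unpreconditioned method we give a bound without the secant that
depends only on the $n$th power of the convergence factor. In an adapted
energy norm we find the best bound of this kind. We then admit any Hermitian
positive definite preconditioner~$B$ for which $B(\mu I+A)$ has its spectrum
in $[m,M]$. For fixed $z$, $\mu\ge0$ and $0<m<M$, and for $A$ with
eigenvalues $1\le\lambda_1\le\lambda_2\le\cdots$, the relative error after
$n$ steps is at most $C\rho^n\exp(C\Xi_n)$. Here $\rho$ is the classical
conjugate gradient factor of $[m,M]$ and
$\Xi_n=\sum_{j\le n}\min(\lambda_j^{-1/2},n/(j\lambda_j))$. If $z$ is not
real and $A$ has enough large eigenvalues, a lower bound of the same form
holds for some admissible~$B$ and some initial error. For finite element
discretizations of the heat equation on fine meshes in $d\ge2$ dimensions,
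$\Xi_n$ has order $n^{(d-1)/(d+1)}$.
\end{abstract}

\section{Introduction}

Throughout this paper $A$ is a Hermitian positive definite operator, with
eigenvalues $\lambda_1\le\dots\le\lambda_N$, on an $N$-dimensional complex
inner product space~$V$. Our subject is the iterative solution of
\begin{equation}\label{eq}
A_zw=g,\quad\text{where } A_z:=zI+A\text{ and }\phi:=\arg z\in(-\pi,\pi).
\end{equation}
One such system arises at each quadrature point when the solution of a
parabolic problem is written as an inverse Laplace transform and the contour
integral is discretized; see Sheen, Sloan and Thom\'ee~\cite{SST}. In that
application $A$ is a discrete elliptic operator, and $\phi$ may exceed
$\frac12\pi$.

McLean and Thom\'ee~\cite{MT} studied the following conjugate gradient (CG)
method. Take a Hermitian positive definite preconditioner $B$ and a starting
vector $w_0$, and write $r_n:=g-A_zw_n$ and $e_n:=w_n-w$. The iterate
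$w_n\in w_0+V_n$ is fixed by the Galerkin condition
\begin{equation}\label{gal}
r_n\perp V_n:=\spn\{Br_0,(BA_z)Br_0,\dots,(BA_z)^{n-1}Br_0\}.
\end{equation}
It is well defined, because the norm $\tb{v}^2:=|z|\,\|v\|^2+(Av,v)$
satisfies
\begin{equation}\label{coer}
|(A_zu,v)|\le\tb{u}\,\tb{v},\qquad
\Re\bigl(e^{-i\phi/2}(A_zv,v)\bigr)=\cos(\tfrac12\phi)\,\tb{v}^2.
\end{equation}
The main convergence theorem of \cite{MT} concerns $B=I$, and states that
\begin{equation}\label{MTbound}
\tb{e_n}\le\frac{\sec(\frac12\phi)}{|T_n(s)|}\,\tb{e_0}
=\sec(\tfrac12\phi)\,\frac{2|\eta|^n}{|1+\eta^{2n}|}\,\tb{e_0}.
\end{equation}
Here $T_n$ is the Chebyshev polynomial, $\lambda_1<\lambda_N$, and
\begin{equation}\label{eta}
s:=-\frac{\lambda_1+\lambda_N+2z}{\lambda_N-\lambda_1}
=\tfrac12(\eta+\eta^{-1}),\qquad 0<|\eta|<1.
\end{equation}
A reformulation extends this result to exact preconditioning by
$(\mu I+A)^{-1}$. For multigrid or incomplete factorizations, however, one
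only knows that
\begin{equation}\label{equiv}
m(B^{-1}v,v)\le((\mu I+A)v,v)\le M(B^{-1}v,v)\quad\text{for all }v\in V,
\end{equation}
where we shall take $\mu\ge0$ and $0<m<M$. An error bound like
\eqref{MTbound} for such preconditioners was left open in~\cite{MT}. Our
purpose is to sharpen \eqref{MTbound} and to settle the preconditioned case,
up to constants, for a prescribed spectrum of~$A$. Exact arithmetic is
assumed.

Chebyshev bounds for complex shifts of a Hermitian matrix go back to
Freund~\cite{Fr}. For imaginary $s$ they are related to bounds for the
generalized CG method~\cite{Wi,Ei}. When $B$ is general, $BA_z$ need not be
normal, and the closest results concern GMRES. One group of them uses the
numerical range. Beckermann~\cite{Be} bounded the relative residual by
$(2+\gamma)\gamma^n$, where $\gamma$ is the convergence factor of a convex
set that contains the numerical range and excludes the origin; see also the
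recent spectral set bounds in~\cite{CG}. For spectra filling part of a sector,
the dependence of the optimal factor on the condition number was determined
in~\cite{CEMMU}. In our problem this approach gives a factor that depends
on~$z$ and is in general larger than the classical CG factor
\begin{equation}\label{rho}
\rho:=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}.
\end{equation}

A second group of results treats the shift as a compact perturbation.
Moret~\cite{Mo} proved superlinear bounds for compact perturbations of the
identity. Nevanlinna~\cite{Ne93} showed that isolated eigenvalues do not
affect the limiting $n$th root rate of a fixed operator, and he studied sums
of two operators by function theory~\cite{Ne96}. Blechta~\cite{Bl} proved an
explicit product bound in terms of singular values. Its base rate is the
one-step factor, here $(M-m)/(M+m)$, rather than~$\rho$. We know of no
published two-sided estimate of the loss relative to $\rho^n$ caused by the
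shift.

In Section~\ref{sec:basic} we take $B=I$ and prove that
\[
\tb{e_n}\le\frac{4|\eta|^n}{(1-|\eta|^n)^3}\,\tb{e_0}
\qquad\text{and}\qquad
\|e_n\|_\ell\le\frac{2|\eta|^n}{1-|\eta|^{2n}}\,\|e_0\|_\ell .
\]
Up to a factor that tends to $1$ as $|\eta|^n\to0$, the first inequality
replaces $\sec(\frac12\phi)$ in \eqref{MTbound} by~$2$. It also holds in the
norm of~$V$. In the second, $\|\cdot\|_\ell$ is an energy norm adapted to
$z$, $\lambda_1$ and $\lambda_N$, and no smaller function of $n$ and $|\eta|$
is possible.

Section~\ref{sec:prec} treats general preconditioners. We first obtain an
explicit energy norm bound from the numerical range. We then prove our main
result, which uses the individual eigenvalues of $A$ through the sum
\begin{equation}\label{Xi}
\Xi_n:=\sum_{j=1}^n\min\Bigl(\frac1{\sqrt{\lambda_j}},\,
\frac{n}{j\lambda_j}\Bigr).
\end{equation}
If \eqref{equiv} holds and $\lambda_1\ge1$, which can be arranged by scaling
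the equation, then
\begin{equation}\label{main}
\tb{e_n}\le C\rho^n\exp(C\,\Xi_n)\,\tb{e_0}\quad\text{for }1\le n<N,
\end{equation}
with $C$ depending only on $z$, $\mu$, $m$ and $M$.

In Section~\ref{sec:lower} we show that $\Xi_n$ is the correct quantity. Let
$z$ be nonreal, and let $A\ge I$ be any operator with at least $C_0n$
eigenvalues of size at least $C_0n^2$, for a suitable constant~$C_0$. Then
the reverse of \eqref{main} holds, with a small constant in place of $C$, for
some admissible $B$ and some~$e_0$. The constants in the two bounds differ,
and we do not track their dependence on $z$ or $M/m$.

Section~\ref{sec:heat} applies these results to the heat equation. For a
fixed nonreal shift and fine meshes, the worst-case error is
$\rho^n\exp(\Theta(n^{1/3}))$ in two space dimensions and
$\rho^n\exp(\Theta(n^{1/2}))$ in three, for large~$n$.

\section{The basic conjugate gradient method}\label{sec:basic}

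In this section $B=I$ and $\lambda_1<\lambda_N$, and we write $y:=|\eta|^n$
with $n\ge1$. The operator
$X:=(2A-(\lambda_1+\lambda_N)I)/(\lambda_N-\lambda_1)$ has its spectrum in
$[-1,1]$. We use the substitution $x=\frac12(\xi+\xi^{-1})$. Under it
$[-1,1]$ corresponds to $|\xi|=1$, and the space $\Poly_n$ of polynomials of
degree at most $n$ corresponds to the Laurent polynomials of degree at
most~$n$ that are invariant under $\xi\mapsto\xi^{-1}$. Put
\[
D(x):=2\eta(s-x)=(1-\eta\xi)(1-\eta\xi^{-1}),\qquad
\ell(x):=1+|\eta|^2-2x\Re\eta .
\]
Then $A_z$ is a scalar multiple of $D(X)$, and
\begin{equation}\label{ell}
\ell(x)=\tfrac12\bigl(|1-\eta\xi|^2+|1-\eta\bar\xi|^2\bigr)>0
\quad\text{for }|\xi|=1.
\end{equation}
In particular, $\ell$ is the linear interpolant of $|D|$ at $x=\pm1$.

By a \emph{weight} we mean a real affine function $\omega$ that is positive
on $[-1,1]$, and we write $\|v\|_\omega^2:=(\omega(X)v,v)$. Both $\|\cdot\|$
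and $\tb{\cdot}$ have this form. The next lemma takes the place of the
quasi-optimality estimate used in~\cite{MT}.

\begin{lemma}\label{l:weights}
Let $\omega$ be a weight, and let $q\in\Poly_n$ with $q(s)\ne0$. If
\[
\sqrt{\omega\ell}\le\alpha|D|\quad\text{and}\quad
|Dq|\le\alpha'\sqrt{\omega\ell}\quad\text{on }[-1,1],
\]
then $\|e_n\|_\omega\le\alpha\alpha'|q(s)|^{-1}\|e_0\|_\omega$.
\end{lemma}

\begin{proof}
Assume $e_n\ne0$ and let $x_0:=(Xe_n,e_n)/\|e_n\|^2$. Since $\omega$, $\ell$
and $D$ are affine,
\[
\|e_n\|_\omega\|e_n\|_\ell=\sqrt{\omega(x_0)\ell(x_0)}\,\|e_n\|^2
\le\alpha|D(x_0)|\,\|e_n\|^2=\alpha|(D(X)e_n,e_n)|.
\]
The vector $e_n-q(X)e_0/q(s)$ belongs to $V_n$. Hence, by \eqref{gal} and
the Cauchy--Schwarz inequality in an eigenbasis of $X$,
\[
|q(s)|\,|(D(X)e_n,e_n)|=|(D(X)e_n,q(X)e_0)|
\le\alpha'\|e_n\|_\ell\|e_0\|_\omega.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:all}
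For every weight $\omega$, and in particular in the norms $\tb{\cdot}$ and
$\|\cdot\|$,
\[
\|e_n\|_\omega\le\frac{4|\eta|^n}{(1-|\eta|^n)^3}\,\|e_0\|_\omega .
\]
\end{theorem}

\begin{proof}
After multiplication by a constant, $\omega(x)=|1-\beta\xi|^2$ for $|\xi|=1$,
with $-1<\beta<1$. Note that $|\eta-\beta|\le|1-\beta\eta|$.

Given $x\in[-1,1]$, choose $\xi$ so that $|1-\eta\xi|\le|1-\eta\bar\xi|$.
Then $\sqrt\ell\le|1-\eta\bar\xi|$ by~\eqref{ell}. The identity
\[
(1-|\eta|^2)(1-\beta\xi)=(1-\beta\bar\eta)(1-\eta\xi)
+(\eta-\beta)(\xi-\bar\eta)
\]
gives $(1-|\eta|^2)\sqrt\omega\le2|1-\beta\eta|\,|1-\eta\xi|$. We may
therefore take $\alpha=2|1-\beta\eta|/(1-|\eta|^2)$ in
Lemma~\ref{l:weights}.

Define $q\in\Poly_n$ by
\[
q(x):=\tfrac12\bigl(\xi^{-n}W(\xi)+\xi^nW(\xi^{-1})\bigr),\qquad
W(\xi):=(1-\beta\xi)\sum_{j=0}^{2n-1}(\bar\eta\xi)^j.
\]
For every $\xi$ on the unit circle,
$|D(x)|=|1-\eta\xi|\,|1-\bar\eta\xi|$, and so
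$|D(x)W(\xi)|\le(1+y^2)\sqrt\omega\,|1-\eta\xi|$. Averaging over $\xi$ and
$\bar\xi$ and using \eqref{ell}, we see that we may take $\alpha'=1+y^2$.

Finally,
\[
|W(\eta)|=\tfrac12\alpha(1-y^4),\qquad
|\eta^nW(\eta^{-1})|\le2n|\eta|^{n-1}|1-\beta\eta|\le\alpha(1-y^2),
\]
where we used $n|\eta|^{n-1}\le\sum_{j=0}^{n-1}|\eta|^{2j}$. Therefore
\[
|q(s)|\ge\frac\alpha{4y}\bigl(1-y^4-2y(1-y^2)\bigr)
=\frac{\alpha}{4y}(1+y)(1-y)^3 .
\]
Since $1+y^2\le1+y$, the lemma gives the result.
\end{proof}

For the weight $\ell$ itself the constant can be determined exactly.

\begin{theorem}\label{t:sharp}
We have
\begin{equation}\label{sharp}
\|e_n\|_\ell\le\frac{2|\eta|^n}{1-|\eta|^{2n}}\,\|e_0\|_\ell .
\end{equation}
For any $n$, $z$ and prescribed extreme eigenvalues there are $A$ and
$e_0\ne0$ such that $\|e_n\|_\omega=\|e_0\|_\omega/|T_n(s)|$ for every
weight. Thus \eqref{sharp} is attained whenever $\eta^{2n}<0$, and it is
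always sharp to within the factor $(1+|\eta|^{2n})/(1-|\eta|^{2n})$.
\end{theorem}

\begin{proof}
For real $x$,
\[
\Re\frac{D(x)}{1-\eta^2}=\frac{1-|\eta|^2}{|1-\eta^2|^2}\,\ell(x),
\]
because both sides are affine and agree at $x=\pm1$. So for $\omega=\ell$ we
may take $\alpha=|1-\eta^2|/(1-|\eta|^2)$.

Define $Y\in\Poly_{n+1}$ by
\[
Y(x):=\tfrac12\bigl(\xi^n(1-\eta\xi^{-1})(1-\bar\eta\xi)
+\xi^{-n}(1-\eta\xi)(1-\bar\eta\xi^{-1})\bigr).
\]
By \eqref{ell}, $|Y|\le\ell$ on $[-1,1]$. Setting $\xi=\eta$ and
$\xi=\bar\eta$, we find
\[
Y(s)=\tfrac12\eta^{-n}(1-\eta^2)(1-\bar\eta/\eta),\qquad
Y(\bar s)=\bar\eta^{2n}\,\overline{Y(s)}.
\]
Let $\bar Y$ and $\bar D$ be the polynomials with conjugated coefficients.
Then $Y-\bar\eta^{2n}\bar Y$ vanishes at $\bar s$, so it equals $\bar Dq$ for
some $q\in\Poly_n$. On $[-1,1]$ we have $|Dq|\le(1+y^2)\ell$, so that
$\alpha'=1+y^2$. Moreover, $\bar D(s)q(s)=(1-y^4)Y(s)$ and
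$\bar D(s)=(1-|\eta|^2)(1-\bar\eta/\eta)$. Hence
$|q(s)|=\alpha(1-y^4)/(2y)$ for nonreal $\eta$, and by continuity also for
real~$\eta$. Lemma~\ref{l:weights} now yields~\eqref{sharp}.

For the second statement we use the classical example on Chebyshev points,
cf.~\cite{Me}. Let $X$ have the eigenvalues $\cos(j\pi/n)$, $0\le j\le n$,
and let $r_0$ have the components $2^{-1/2},1,\dots,1,2^{-1/2}$ in its
eigenbasis. Discrete orthogonality of the cosines gives
$T_n(X)r_0\perp V_n$. Thus $e_n=T_n(X)e_0/T_n(s)$, and $|T_n|=1$ on the
spectrum of~$X$.
\end{proof}

A quotient of two weights is monotone. Hence \eqref{sharp} holds in the norm
$\tb{\cdot}$ with the additional factor
\begin{equation}\label{vartheta}
\vartheta:=\max\Bigl(\frac{\vartheta_1}{\vartheta_N},
\frac{\vartheta_N}{\vartheta_1}\Bigr)^{1/2}\le\sqrt{\sec(\tfrac12\phi)},
\quad\text{where }\vartheta_j:=\frac{|z+\lambda_j|}{|z|+\lambda_j}
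\in[\cos(\tfrac12\phi),1].
\end{equation}
Together, the two theorems replace $\sec(\frac12\phi)$ in \eqref{MTbound} by
$(1+O(y))\min(2,\vartheta)$ as $y\to0$, uniformly in $z$ and~$A$. When $y$ is
close to~$1$, or $\phi$ is close to~$0$, the bound \eqref{MTbound} can still
be the smaller one.

\section{General preconditioners}\label{sec:prec}

Now let $B$ satisfy \eqref{equiv}. For the analysis only, we introduce
\begin{equation}\label{G}
G:=B^{1/2}A_zB^{1/2}=H+(z-\mu)B,\qquad H:=B^{1/2}(\mu I+A)B^{1/2}.
\end{equation}
The operator $H$ is Hermitian, with spectrum in $[m,M]$. Put
$a:=B^{1/2}r_0$, $b:=B^{1/2}r_n$ and
$\mathcal K_j:=B^{-1/2}V_j=\spn\{a,Ga,\dots,G^{j-1}a\}$. The definition of
$w_n$ becomes
\begin{equation}\label{gal2}
a-b\in G\mathcal K_n,\qquad b\perp\mathcal K_n .
\end{equation}
It follows that $((\lambda I-G)^{-1}a,b)=O(\lambda^{-n-1})$ at infinity, and
we shall apply Schwarz's lemma to this function. Its poles will be removed by
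a perturbation determinant, and the next lemma bounds the resulting product.
We call a matrix $Q$ \emph{accretive} if $Q+Q^*\ge0$.

\begin{lemma}\label{l:det}
Let $Q$ be an accretive matrix with indices $-1,0,1,\dots,l$, let $\row_j$ be
the unit row vectors, and let $\beta_1,\dots,\beta_l\in\mathbb C$. The
determinant $\Delta$ with rows $\row_0Q$, $\row_0$ and
$\row_j(I+\beta_jQ)$, $1\le j\le l$, satisfies
\[
|\Delta|\le\tfrac12|\det(I+Q)|\prod_{j=1}^l(1+|\beta_j|^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
The matrix $S:=(Q-I)(Q+I)^{-1}$ is a contraction. Replacing the first two
rows by $\frac12\row_0(Q-I)$ and $\row_0(Q+I)$ does not change $\Delta$.
After multiplication on the right by $(I+Q)^{-1}$, the rows become
\[
\tfrac12\row_0S,\qquad\row_0,\qquad
\tfrac12\row_j\bigl((\beta_j+1)I+(\beta_j-1)S\bigr).
\]
Their norms are at most $\frac12$, $1$ and $(1+|\beta_j|^2)^{1/2}$, and
Hadamard's inequality applies.
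\end{proof}

Let $K\subset\mathbb C\setminus\{0\}$ be compact and convex, with more than
one point. Let $\psi$ map $|\zeta|>1$ conformally onto $\mathbb C\setminus K$,
with $\psi(\infty)=\infty$ and $\psi'(\infty)>0$. Put
\[
\zeta_0:=\psi^{-1}(0),\qquad\gamma=\gamma(K):=1/|\zeta_0|<1,\qquad
\chi(\zeta):=\zeta\psi'(\zeta).
\]
We use the classical positivity property that also underlies \cite{Be},
\begin{equation}\label{star}
\Re\frac{\psi(\zeta)-x}{\chi(\zeta)}>0\quad\text{for }x\in K,\ |\zeta|>1.
\end{equation}
Indeed, dilation about $x$ by a factor $t\ge1$ maps $\mathbb C\setminus K$
into itself. Schwarz's lemma gives
$|\psi^{-1}(x+t(\psi(\zeta)-x))|\ge|\zeta|$, and we differentiate at $t=1$.
Strict inequality follows from the minimum principle. For an interval
$K=[m',M']\subset(0,\infty)$ we also have
\begin{equation}\label{interval}
\Re\psi'(\zeta)=\tfrac14(M'-m')\Re(1-\zeta^{-2})>0,\qquad
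\gamma=\frac{\sqrt{M'}-\sqrt{m'}}{\sqrt{M'}+\sqrt{m'}}.
\end{equation}
We write $\adj$ for the adjugate of an operator.

\begin{proposition}\label{p:key}
Let $P$ be an operator with numerical range in $K$, and let $\nu$ be an inner
product norm such that $|(P^{-1}u,v)|\le\nu(u)\nu(v)$ for all $u$, $v$. Let
\[
\widetilde G=P+\sum_{j=1}^l\delta_ju_ju_j^*,\qquad\delta_j\in\mathbb C.
\]
If $l\ge1$, assume that $K$ is an interval in $(0,\infty)$. Then any vectors
$a$, $b$ with $(\widetilde G^ja,b)=0$ for $0\le j<n$ satisfy
\[
|(\adj(\widetilde G)a,b)|\le2\gamma^n\,|\det P|\,\nu(a)\nu(b)
\prod_{j=1}^l(1+\tau_j)^2,\qquad
\tau_j:=\nu(u_j)\sqrt{|\delta_j|/\gamma}.
\]
\end{proposition}

\begin{proof}
We may assume that $a$, $b$ and all $\tau_j$ are nonzero. Put
$\chi_0:=|\chi(\zeta_0)|$, and scale $a$ and $b$ so that
$\chi_0\nu(a)^2=\chi_0\nu(b)^2=1$. Rescaling $u_j$ and $\delta_j$ with
$\delta_ju_ju_j^*$ fixed does not change $\tau_j$, so we may also assume that
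$\chi_0\nu(u_j)^2=\tau_j$. Since $|\psi'(\zeta_0)|=\gamma\chi_0$, we then
have $|\delta_j/\psi'(\zeta_0)|=\tau_j$.

By \eqref{star}, $R(\zeta):=\chi(\psi I-P)^{-1}$ is accretive and analytic
for $|\zeta|>1$, including at infinity. The same is true of $Q:=U^*RU$, where
$U$ has the columns $a,b,u_1,\dots,u_l$. Let $\Delta(\zeta)$ be the
determinant of Lemma~\ref{l:det} with $\beta_j:=-\delta_j/\chi$. Write
$U_0:=[u_1,\dots,u_l]$ and $\beta:=\operatorname{diag}(\beta_j)$, so that
$\psi I-\widetilde G=\chi(R^{-1}+U_0\beta U_0^*)$. Expand $\Delta$ along the
row~$\row_0$. For large $|\zeta|$, the Schur complement and Woodbury formulas
give
\[
\Delta=\det\begin{pmatrix}b^*Ra&b^*RU_0\\
\beta U_0^*Ra&I+\beta U_0^*RU_0\end{pmatrix}
=\frac{\det(\psi I-\widetilde G)}{\det(\psi I-P)}\,
\chi\,\bigl((\psi I-\widetilde G)^{-1}a,b\bigr).
\]
The Neumann series shows that $\Delta=O(\zeta^{-n})$ at infinity. By analytic
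continuation,
\begin{equation}\label{Delta0}
|\Delta(\zeta_0)|=\frac{|(\adj(\widetilde G)a,b)|}{|\det P|\,\nu(a)\nu(b)}.
\end{equation}

If $l\ge1$ then $\Re\psi'>0$, and hence
$(1+|\beta_j|^2)^{1/2}\le\bigl|1+|\delta_j|/\psi'\bigr|$. By
Lemma~\ref{l:det}, the analytic function
\[
f:=\frac{2\Delta}{\det(I+Q)\prod_{j=1}^l(1+|\delta_j|/\psi')}
\]
is bounded by~$1$. Schwarz's lemma gives $|f(\zeta_0)|\le\gamma^n$.

It remains to bound $\det(I+Q(\zeta_0))$. The assumption on $\nu$ allows us
to write $Q(\zeta_0)=Z^*\Omega Z$, where $\|\Omega\|\le1$ and the columns of
$Z$ have squared norms $1,1,\tau_1,\dots,\tau_l$. With
$T:=(I+Z^*Z)^{-1/2}$, the matrix $T(I+Z^*\Omega Z)T$ is a compression of the
contraction $I\oplus\Omega$. Hence, by Hadamard's inequality,
\[
|\det(I+Q(\zeta_0))|\le\det(I+Z^*Z)\le4\prod_{j=1}^l(1+\tau_j).
\]
Thus $|\Delta(\zeta_0)|\le2\gamma^n\prod_j(1+\tau_j)^2$, and \eqref{Delta0}
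completes the proof.
\end{proof}

The case $l=0$ already gives a bound of the type \eqref{MTbound}. It is an
energy norm counterpart, for the Galerkin method, of the GMRES bound
in~\cite{Be}.

\begin{corollary}\label{c:fov}
Assume \eqref{equiv}, and let $K$ be the convex hull of the points
$h(z+\lambda)/(\mu+\lambda)$ with $h\in\{m,M\}$ and
$\lambda\in\{\lambda_1,\lambda_N\}$. Then
\[
\tb{e_n}\le2\sec(\tfrac12\phi)\,\gamma(K)^n\,\tb{e_0}.
\]
\end{corollary}

\begin{proof}
The numerical range of $G$ consists of the numbers $(A_zv,v)/(B^{-1}v,v)$.
Each has the form $h(z+\lambda)/(\mu+\lambda)$ with $h\in[m,M]$ and
$\lambda\in[\lambda_1,\lambda_N]$, and so lies in~$K$. Also,
$\Re(e^{-i\phi/2}x)>0$ for $x\in K$. Apply Proposition~\ref{p:key} with
$l=0$, $P=G$ and $\nu(u)=\|\,|A_z|^{-1/2}B^{-1/2}u\|$. We have
$\nu(a)\le\tb{e_0}$, $\nu(b)\le\tb{e_n}$ and, by \eqref{gal},
$(G^{-1}a,b)=(e_0,A_ze_n)=(e_n,A_ze_n)$. The result follows
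from~\eqref{coer}.
\end{proof}

If $z\ne\mu$ and $\lambda_1<\lambda_N$, this set $K$ properly contains a
complex multiple of $[m,M]$, and so $\gamma(K)>\rho$. To reach $\rho$ we
treat the large eigenvalues of the term $(z-\mu)B$ in \eqref{G} as rank-one
perturbations. The remainder is small but not Hermitian, and enclosing it in
a convex set would lose a logarithmic factor in the exponent. We shall instead
make it Hermitian by adding a triangular matrix. This leaves the Krylov
spaces unchanged, an observation in the spirit of Greenbaum and
Strako\v s~\cite{GS}.

Let $\sigma_j(E)$ be the singular values of a square matrix $E$ in decreasing
order, $\|E\|_p$ its Schatten norm, and $\mathcal LE$ its strictly lower
triangular part. We use the theorem of Macaev and Gohberg--Krein
\cite[Chapter~III]{GK}: for an absolute constant $C$, independent of the order
of the matrix,
\begin{equation}\label{macaev}
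\|\mathcal LE\|_p\le Cp\,\|E\|_p\quad\text{for }2\le p<\infty.
\end{equation}
It has the following standard consequence.

\begin{lemma}\label{l:trunc}
The Hermitian matrix $F:=\mathcal LE+(\mathcal LE)^*$ satisfies
\[
\sigma_j(F)\le C\Bigl(\sigma_1(E)+\sum_{i>j}\frac{\sigma_i(E)}i\Bigr),
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
The mean of the $j$ largest singular values is a norm $\|\cdot\|_{(j)}$, and
$\sigma_j(F)\le\|F\|_{(j)}\le j^{-1/p}\|F\|_p$. If $E$ is a partial isometry
of rank $l$, then \eqref{macaev} with $p=2+\log^+(l/j)$ gives
\[
\|F\|_{(j)}\le Cp\,(l/j)^{1/p}\le C\Bigl(1+\sum_{j<i\le l}\frac1i\Bigr).
\]
A general $E$ is a combination of partial isometries of ranks $l=1,2,\dots$
with coefficients $\sigma_l(E)-\sigma_{l+1}(E)\ge0$. Summing over $l$ gives
the result.
\end{proof}

From now on $\lambda_1\ge1$, and $c$, $C$ denote positive constants that
depend only on $z$, $\mu$, $m$ and~$M$. Put $t_j:=1/\lambda_j\le1$. For
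$1\le n<N$, let $k$ be the number of indices $j\le n$ with $n\sqrt{t_j}\ge j$.
These are the indices $1,\dots,k$, so that
\begin{equation}\label{split}
\Xi_n=\Xi'+\Xi'',\qquad\Xi':=\sum_{j\le k}\sqrt{t_j},\qquad
\Xi'':=n\sum_{k<j\le n}\frac{t_j}j.
\end{equation}
We have $n\sqrt{t_{k+1}}<k+1$, also when $k=n$, and therefore
\begin{equation}\label{cross}
nt_{k+1}\le(k+1)\sqrt{t_{k+1}}\le\Xi'+1.
\end{equation}

\begin{theorem}\label{t:upper}
Let $|\arg z|<\pi$, $\mu\ge0$ and $0<m<M$. There is a constant
$C=C(z,\mu,m,M)$ such that, for every $A$ with $\lambda_1\ge1$ and every $B$
satisfying \eqref{equiv}, the iterates \eqref{gal} obey
\[
\tb{e_n}\le C\rho^n\exp(C\,\Xi_n)\,\tb{e_0}\quad\text{for }1\le n<N.
\]
\end{theorem}

\begin{proof}
By \eqref{equiv}, the norms $\tb v$ and $\|B^{-1/2}v\|$ are equivalent. Thus
\eqref{coer} gives
\begin{equation}\label{Gbounds}
\|G\|\le C,\qquad|(Gu,u)|\ge c\|u\|^2 .
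\end{equation}
Since $B^{1/2}r_j=-GB^{-1/2}e_j$, it suffices to bound $\|b\|/\|a\|$, and we
may assume $b\ne0$.

We first express this ratio by determinants. By \eqref{gal2}, $b$ lies in
$\mathcal K_{n+1}$ but not in $\mathcal K_n$, so $\dim\mathcal K_{n+1}=n+1$.
Orthonormalize $a,Ga,\dots,G^na$ to obtain $q_0,\dots,q_n$. Then $a$ and $b$
are multiples of $q_0$ and $q_n$, respectively. Let $G_0=H_0+(z-\mu)B_0$ be
the matrix, in this basis, of the compression of \eqref{G} to
$\mathcal K_{n+1}$. It is upper Hessenberg and satisfies \eqref{Gbounds}. Let
$\Pi$ be the modulus of the product of its subdiagonal entries, so that
$\Pi=|(\adj(G_0)q_0,q_n)|$. Since $G$ and $G_0$ agree on $\mathcal K_n$,
\eqref{gal2} shows that $(G_0^{-1}a,b)=(G_0^{-1}b,b)$. The last number has
modulus at least $c\|b\|^2$. Hence
\begin{equation}\label{ratio}
\|b\|\le C\,\frac{\Pi}{|\det G_0|}\,\|a\|.
\end{equation}

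Next we decompose the perturbation. Put
\[
\epsilon:=t_{k+1}+\sum_{k<j\le n}\frac{t_j}j,\qquad\text{so that}\quad
n\epsilon\le\Xi_n+1
\]
by \eqref{cross}. From \eqref{equiv} we have $B\le M(\mu I+A)^{-1}$, and the
min-max principle gives $\sigma_j(B_0)\le Mt_j$. Write $(z-\mu)B_0=E_1+E_2$,
where $E_1$ is the part of the spectral decomposition belonging to the $k$
largest eigenvalues of~$B_0$. Then $\sigma_i(E_2)\le Ct_{\max(i,k+1)}$. For
$F:=\mathcal LE_2+(\mathcal LE_2)^*$, Lemma~\ref{l:trunc} yields
\[
\sigma_j(F)\le C_1\epsilon+Ct_{k+1}\log^+(k/j),
\]
with $C_1=C_1(z,\mu,m,M)$. Clipping the eigenvalues of $F$ at
$\pm C_1\epsilon$, we obtain a splitting $F=F_1+F_2$ into Hermitian matrices
with
\[
\sigma_j(F_1)\le Ct_{k+1}\log^+(k/j),\qquad\|F_2\|\le C_1\epsilon.
\]
Now $\sum_{j\le k}\log(k/j)\le k$, and so
$\sum_{j\le k}\sqrt{\log(k/j)}\le k$. The spectral decompositions of $E_1$
and $F_1$ therefore give unit vectors $u_j$ and numbers $\delta_j$ with
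\begin{equation}\label{rankone}
E_1+F_1=\sum_j\delta_ju_ju_j^*,\qquad
\sum_j\sqrt{|\delta_j|}\le C\Xi'+Ck\sqrt{t_{k+1}}\le C\Xi'.
\end{equation}

Suppose that $C_1\epsilon>m/2$. Then $\Xi_n+1\ge cn$. The theorem follows in
this case from $\tb{e_n}\le\sec(\frac12\phi)\tb{e_0}$, a consequence of
\eqref{gal} and~\eqref{coer}.

Otherwise, put
\[
P:=H_0+F_2,\qquad\widetilde G:=P+E_1+F_1,\qquad
K:=[m-C_1\epsilon,M+C_1\epsilon].
\]
The matrix $P$ is Hermitian with spectrum in $K$, and
$\rho\le\gamma(K)\le\rho e^{C\epsilon}$ by~\eqref{interval}. The difference
$\widetilde G-G_0=F-E_2$ is upper triangular. So $\widetilde G$ is upper
Hessenberg, with the same subdiagonal as~$G_0$. In particular,
$(\widetilde G^jq_0,q_n)=0$ for $j<n$, and
$|(\adj(\widetilde G)q_0,q_n)|=\Pi$. Proposition~\ref{p:key}, with
$\nu=(2/m)^{1/2}\|\cdot\|$, and \eqref{rankone} now give
\[
\Pi\le C\rho^n\exp(Cn\epsilon+C\Xi')\,|\det P|.
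\]

Finally, $P-G_0=F_2-E_1-E_2$, where $\|E_1\|_1\le C\Xi'$ and
$\|F_2-E_2\|\le C\epsilon$. Since these matrices have order $n+1$,
\[
\frac{|\det P|}{|\det G_0|}\le\exp\bigl(\|G_0^{-1}\|\,\|P-G_0\|_1\bigr)
\le\exp(Cn\epsilon+C\Xi').
\]
Inserting the last two estimates in \eqref{ratio} completes the proof.
\end{proof}

\section{A lower bound}\label{sec:lower}

We keep the notation of \eqref{split} and assume that $\Im z\ne0$. We write
$\asymp$ for equality up to factors $c$ and~$C$. Let $v_1,\dots,v_N$ be
orthonormal eigenvectors of~$A$. For any $h_j\in[m,M]$, the preconditioner
\begin{equation}\label{Bdiag}
Bv_j:=\frac{h_j}{\mu+\lambda_j}\,v_j
\end{equation}
satisfies \eqref{equiv}, and
\[
BA_zv_j=x_jv_j,\qquad x_j:=h_j+\frac{h_j}{\mu+\lambda_j}\,(z-\mu).
\]
We shall use the large eigenvalues of $A$ to fill out $[m,M]$, and some of the
first $n$ eigenvalues to create outliers. Put
\[
x(\zeta):=\tfrac12(M+m)-\Lambda(\zeta+\zeta^{-1}),\qquad
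\Lambda:=\tfrac14(M-m).
\]
This function maps $0<|\zeta|<1$ onto $\mathbb C\setminus[m,M]$, and
$x(\rho)=0$. Define $\zeta_j$ by $x_j=x(\zeta_j)$ and $|\zeta_j|<1$, and let
$d_j:=1-|\zeta_j|^2$.

\begin{lemma}\label{l:nodes}
Suppose that $h_j=m+\frac18(M-m)\theta_j^2$, with
$\sqrt{t_j}\le\theta_j\le2$, for all $j$ in an index set~$J$. Then, for
$i,j\in J$,
\[
|\zeta_j-\rho|\ge c,\qquad|\zeta_i-\zeta_j|\ge c|\theta_i-\theta_j|,\qquad
d_j\asymp t_j/\theta_j.
\]
\end{lemma}

\begin{proof}
The $x_j$ are bounded, so $|\zeta_j|\ge c$. Also,
$|x_j-h_j|\asymp|\Im x_j|\asymp t_j$. Since $1$ and $z-\mu$ form a basis of
$\mathbb C$ over $\mathbb R$, we have $|x_i-x_j|\ge c|h_i-h_j|$, and
$|x_j-h|\ge c|h_j-h|$ for every real~$h$. It follows that
\[
|x_j|\ge c,\qquad|x_j-m|\asymp\theta_j^2,\qquad|x_j-M|\asymp1.
\]
The first of these gives $|\zeta_j-\rho|\ge c$. Since
$m-x(\zeta)=\Lambda(1-\zeta)^2/\zeta$ and
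$M-x(\zeta)=\Lambda(1+\zeta)^2/\zeta$, the other two give
$|1-\zeta_j|\asymp|1-\zeta_j^2|\asymp\theta_j$. Hence
$|1-\zeta_i\zeta_j|\le C(\theta_i+\theta_j)$, and the second assertion follows
from
\[
c|\theta_i^2-\theta_j^2|\le|x_i-x_j|
=\Lambda\,\frac{|\zeta_i-\zeta_j|\,|1-\zeta_i\zeta_j|}{|\zeta_i\zeta_j|}.
\]

Next,
$ct_j\le|\Im x_j|=\Lambda d_j|\Im\zeta_j|/|\zeta_j|^2\le Cd_j\theta_j$. For
the reverse inequality, write $h_j=x(\xi)$ with $|\xi|=1$. Then
\[
|x_j-h_j|=\Lambda|\zeta_j|^{-1}\,|1-\zeta_j\xi|\,|1-\zeta_j\bar\xi|.
\]
Each of the last two factors is at least $d_j/2$. One of them is at least
$\frac12|1-\zeta_j^2|$, because
$1-\zeta_j^2=(1-\zeta_j\xi)+\zeta_j\xi(1-\zeta_j\bar\xi)$. Thus
$d_j\theta_j\le Ct_j$.
\end{proof}

The outliers must be far enough apart for each of them to constrain a
polynomial of degree~$n$. The next lemma arranges this.

\begin{lemma}\label{l:select}
One can choose $J\subset\{1,\dots,n\}$ and distinct $\theta_j$ as in
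Lemma~\ref{l:nodes} so that $\sum_{j\in J}d_j\ge c\,\Xi_n-C$ and
\begin{equation}\label{sep}
U_j:=\sum_{i\in J,\ i\ne j}
\log\Bigl(1+\frac{d_id_j}{|\zeta_i-\zeta_j|^2}\Bigr)\le\tfrac12nd_j
\quad\text{for }j\in J.
\end{equation}
\end{lemma}

\begin{proof}
Let $L\ge1$ be a parameter; until it is fixed, the constants do not depend on
it. We describe two choices, both with $|\theta_i-\theta_j|\ge L|i-j|/n$. For
either choice, the indices $i$ with $d_i\le Cd_j$ contribute to $U_j$ at most
\begin{equation}\label{near}
2\sum_{l\ge1}\log\Bigl(1+\frac{Cn^2d_j^2}{L^2l^2}\Bigr)\le\frac{Cnd_j}L,
\end{equation}
since $\int_0^\infty\log(1+u^{-2})\,du=\pi$.

For the first choice, let $k':=\lceil k/L\rceil$ and
\[
J:=\{1,\dots,k'\},\qquad\theta_j:=\sqrt{t_j}+L(k'-j)/n.
\]
(The set $J$ is empty if $k=0$.) For $j\in J$ we have
$L(k'-j)/n\le k/n\le\sqrt{t_j}$. Thus $\sqrt{t_j}\le\theta_j\le2\sqrt{t_j}$
and $d_j\asymp\theta_j$. The indices with $\theta_i\le2\theta_j$ are covered
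by~\eqref{near}. Each of the others contributes at most
$Cd_j/\theta_i\le Cd_jn/k$, and there are at most $k'-1\le k/L$ of them. So
$U_j\le Cnd_j/L$. As $t_j$ is nonincreasing,
\begin{equation}\label{gain1}
\sum_{j\in J}\frac{t_j}{\theta_j}\ge\frac{\Xi'}{2L}.
\end{equation}

For the second choice, let
\[
J:=\{\,j:\ 2k<j\le n/L,\ t_{\lceil j/2\rceil}\le2t_j\,\},\qquad
\theta_j:=Lj/n.
\]
Here $\sqrt{t_j}<j/n\le\theta_j\le1$, because $j>k$. Let $i,j\in J$. If
$i\ge j/2$, then $t_i\le2t_j$ and $\theta_i\ge\theta_j/2$, so $i$ is covered
by~\eqref{near}. If $i<j/2$, then $d_i\le C\theta_i\le C\theta_j$ and
$|\theta_i-\theta_j|\ge\theta_j/2$. These indices contribute at most
$Cjd_j/\theta_j$ in total, and again $U_j\le Cnd_j/L$.

To estimate the sum over this $J$, put $T:=\sum_{k<j\le n/L}t_j/j$. The terms
of $\Xi''/n$ with $j>n/L$ add up to at most $Lt_{k+1}$, so
$T\ge\Xi''/n-Lt_{k+1}$. The terms of $T$ with $j\le2k$ add up to at most
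$t_{k+1}$. Those with $j>2k$ and $j\notin J$ add up to at most
\[
\frac12\sum_{2k<j\le n/L}\frac{t_{\lceil j/2\rceil}}j
\le\frac12\sum_{k<i\le n/L}t_i\Bigl(\frac1{2i-1}+\frac1{2i}\Bigr)
\le\frac34T.
\]
Using \eqref{cross}, we conclude that
\begin{equation}\label{gain2}
\sum_{j\in J}\frac{t_j}{\theta_j}\ge\frac nL\Bigl(\frac T4-t_{k+1}\Bigr)
\ge\frac{\Xi''}{4L}-2(\Xi'+1).
\end{equation}

Now fix $L$ so large that \eqref{sep} holds for both choices. Take the choice
for which $\Gamma:=\sum_{j\in J}t_j/\theta_j$ is larger. Then \eqref{gain1}
and \eqref{gain2} give $\Xi_n\le C(\Gamma+1)$, while
$\sum_{j\in J}d_j\ge c\Gamma$ by Lemma~\ref{l:nodes}.
\end{proof}

\begin{theorem}\label{t:lower}
Let $\Im z\ne0$, $\mu\ge0$ and $0<m<M$. There are positive constants $c$ and
$C_0$, depending only on these data, with the following property. Let
$n\ge1$, and let $A$ have $\lambda_1\ge1$ and at least $C_0n$ eigenvalues in
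$[C_0n^2,\infty)$. Then there are a preconditioner satisfying \eqref{equiv}
and an initial error $e_0\ne0$ such that
\[
\tb{e_n}\ge\min_{v\in w_0+V_n}\tb{v-w}\ge c\rho^n\exp(c\,\Xi_n)\,\tb{e_0}.
\]
\end{theorem}

\begin{proof}
We use \eqref{Bdiag}, with $h_j$ given by Lemma~\ref{l:select} for $j\in J$.
If $C_0\ge6$, there are $4n+1$ indices $j>n$ with $\lambda_j\ge C_0n^2$. To
these we assign the values $h_j=x(e^{il\pi/(4n)})$, $0\le l\le4n$. For all
remaining indices we take $h_j=m$.

Let $p\in\Poly_n$ satisfy $|p(x_j)|\le1$ for all $j$, and let $\|p\|_\infty$
be its maximum modulus on $[m,M]$. For the $4n+1$ indices just chosen,
$|x_j-h_j|\le C/(C_0n^2)$. Taylor's formula and Markov's inequality therefore
give
\[
|p(x_j)-p(h_j)|\le(e^{C/C_0}-1)\|p\|_\infty\le\tfrac1{10}\|p\|_\infty,
\]
if $C_0$ is large. Bernstein's inequality for the trigonometric polynomial
$p(x(e^{it}))$ then shows that
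$\|p\|_\infty\le1+(\frac1{10}+\frac\pi8)\|p\|_\infty$. Hence
$\|p\|_\infty\le2$.

The polynomial $f(\zeta):=\zeta^np(x(\zeta))$ thus satisfies $|f|\le2$ on the
unit circle, and $|f(\zeta_j)|\le|\zeta_j|^n\le e^{-nd_j/2}$. Consider the
Blaschke product
\[
\Phi(\zeta):=\prod_{j\in J}\frac{\zeta-\zeta_j}{1-\bar\zeta_j\zeta}.
\]
The identity $|1-\bar uv|^2=|u-v|^2+(1-|u|^2)(1-|v|^2)$ gives
\[
d_j|\Phi'(\zeta_j)|=e^{-U_j/2},\qquad
|\Phi(\rho)|\le\exp\Bigl(-c\sum_{j\in J}d_j\Bigr)\le Ce^{-c\,\Xi_n}.
\]
By \eqref{sep}, $|f(\zeta_j)/\Phi'(\zeta_j)|\le d_je^{-nd_j/4}\le2/n$. The
residue theorem gives
\[
\frac{f(\rho)}{\Phi(\rho)}=\frac1{2\pi i}\int_{|\zeta|=1}
\frac{f(\zeta)\,d\zeta}{\Phi(\zeta)(\zeta-\rho)}
-\sum_{j\in J}\frac{f(\zeta_j)}{\Phi'(\zeta_j)(\zeta_j-\rho)},
\]
and the right side is bounded by~$C$, since $J$ has at most $n$ elements. As
$f(\rho)=\rho^np(0)$, we have proved that
\[
|p(0)|\le C\rho^{-n}e^{-c\,\Xi_n}\max_j|p(x_j)|\quad\text{for all }
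p\in\Poly_n.
\]

We finish with the usual duality argument for normal matrices,
cf.~\cite{GG}. By the Hahn--Banach theorem there are $\alpha_j\in\mathbb C$
such that
\[
p(0)=\sum_j\alpha_jp(x_j)\quad\text{for }p\in\Poly_n,\qquad
\alpha:=\sum_j|\alpha_j|\le C\rho^{-n}e^{-c\,\Xi_n}.
\]
Take $e_0:=\sum_j\bigl(|\alpha_j|/(|z|+\lambda_j)\bigr)^{1/2}v_j$, so that
$\tb{e_0}^2=\alpha$. If $v\in w_0+V_n$, then $v-w=p(BA_z)e_0$ for some
$p\in\Poly_n$ with $p(0)=1$. The Cauchy--Schwarz inequality gives
\[
\tb{v-w}^2=\sum_j|\alpha_j|\,|p(x_j)|^2\ge\alpha^{-1}
=\alpha^{-2}\tb{e_0}^2.\qedhere
\]
\end{proof}

\section{The heat equation}\label{sec:heat}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral domain. Let
$L$ be a positive multiple of $-\Delta$ with Dirichlet boundary conditions,
with time scaled so that $\lambda_1(L)\ge1$. We take $A=L_h$, the Galerkin
discretization of $L$ by continuous piecewise linear elements on a
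shape-regular family of meshes of size~$h$, with the $L_2$ inner product. Let
$\mathcal E_n(h)$ be the supremum of $\tb{e_n}/\tb{e_0}$ over all $e_0\ne0$
and all $B$ satisfying~\eqref{equiv}.

\begin{theorem}\label{t:heat}
Fix $z$ with $|\arg z|<\pi$, $\mu\ge0$ and $0<m<M$. There are positive
constants $c$ and $C$, depending only on these data and on $L$, such that
\[
\mathcal E_n(h)\le C\rho^n\exp\bigl(Cn^{(d-1)/(d+1)}\bigr)
\quad\text{for all $n\ge1$ and all $h$}.
\]
If $\Im z\ne0$, then for each $n\ge1$ there is an $h_0(n)>0$ such that
\[
\mathcal E_n(h)\ge c\rho^n\exp\bigl(cn^{(d-1)/(d+1)}\bigr)
\quad\text{for }h\le h_0(n).
\]
\end{theorem}

\begin{proof}
Weyl's law gives $\lambda_j(L)\asymp j^{2/d}$. By the min-max principle
$\lambda_j(L_h)\ge\lambda_j(L)$, and $\lambda_j(L_h)\to\lambda_j(L)$ as
$h\to0$ for each~$j$. Splitting the sum at $j=n^{d/(d+1)}$, we find
\[
\sum_{j\le n}\min\bigl(j^{-1/d},\,nj^{-1-2/d}\bigr)\asymp n^{(d-1)/(d+1)}.
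\]
Thus $\Xi_n\le Cn^{(d-1)/(d+1)}$ on every mesh. The upper bound follows from
Theorem~\ref{t:upper}, since $e_n=0$ for $n\ge N$. For fixed $n$ and small
$h$ we also have $\Xi_n\ge cn^{(d-1)/(d+1)}$. The hypothesis of
Theorem~\ref{t:lower} holds as soon as $N\ge Cn^d$, and this gives the lower
bound.
\end{proof}

At a fixed quadrature point, a relative tolerance $\varepsilon<1$ is
therefore reached on every mesh after at most $n_0+Cn_0^{(d-1)/(d+1)}+C$
steps, where $n_0:=\log\varepsilon/\log\rho$. The leading term is that of the
classical estimate for preconditioned CG applied to $\mu I+A$, and the method
needs no knowledge of $m$ or $M$ to achieve it. On the other hand, for nonreal
$z$ no bound $C\rho^n$ can hold uniformly in $h$ and~$B$. This lower bound
concerns the worst admissible preconditioner, and a particular multigrid cycle
may do better.

For the unpreconditioned method, consider the model problem of~\cite{MT},
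where $\lambda_1=1.0138$ and $\lambda_N=4006.79$. At the quadrature point
$z=-9.02+9.97i$, the factor $\sec(\frac12\phi)$ in \eqref{MTbound} is about
$2.47$. The factor $\vartheta$ of \eqref{vartheta}, which replaces it for
large~$n$, is about $1.06$. By Theorem~\ref{t:sharp}, no bound that uses only
$z$, $\lambda_1$ and $\lambda_N$ can have a factor below~$1$.

\begin{thebibliography}{99}

\bibitem{Be} B.~Beckermann. Image num\'erique, GMRES et polyn\^omes de Faber.
\emph{C. R. Math. Acad. Sci. Paris}, 340:855--860, 2005.

\bibitem{Bl} J.~Blechta. Stability of linear GMRES convergence with respect
to compact perturbations. \emph{SIAM J. Matrix Anal. Appl.}, 42:436--447,
2021.

\bibitem{CEMMU} C.~Chen, E.~N.~W. Epperly, M.~W. Mahoney, R.~A. Meyer, and
J.~Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

\bibitem{CG} M.~Crouzeix and A.~Greenbaum. Update to: Spectral sets:
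Numerical range and beyond. arXiv:2609.22460, 2026.

\bibitem{Ei} S.~C. Eisenstat. A note on the generalized conjugate gradient
method. \emph{SIAM J. Numer. Anal.}, 20:358--361, 1983.

\bibitem{Fr} R.~Freund. On conjugate gradient type methods and polynomial
preconditioners for a class of complex non-Hermitian matrices.
\emph{Numer. Math.}, 57:285--312, 1990.

\bibitem{GK} I.~C. Gohberg and M.~G. Krein. \emph{Theory and Applications of
Volterra Operators in Hilbert Space}. Amer. Math. Soc., Providence, 1970.

\bibitem{GG} A.~Greenbaum and L.~Gurvits. Max-min properties of matrix factor
norms. \emph{SIAM J. Sci. Comput.}, 15:348--358, 1994.

\bibitem{GS} A.~Greenbaum and Z.~Strako\v s. Matrices that generate the same
Krylov residual spaces. In \emph{Recent Advances in Iterative Methods}, pages
95--118. Springer, New York, 1994.

\bibitem{MT} W.~McLean and V.~Thom\'ee. Iterative methods for shifted
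positive definite linear systems and time discretization of the heat
equation. arXiv:1111.5105, 2011. Published, with a revised title, in
\emph{ANZIAM J.}, 53:134--155, 2011.

\bibitem{Me} G.~Meinardus. \"Uber eine Verallgemeinerung einer Ungleichung
von L.~V. Kantorowitsch. \emph{Numer. Math.}, 5:14--23, 1963.

\bibitem{Mo} I.~Moret. A note on the superlinear convergence of GMRES.
\emph{SIAM J. Numer. Anal.}, 34:513--516, 1997.

\bibitem{Ne93} O.~Nevanlinna. \emph{Convergence of Iterations for Linear
Equations}. Birkh\"auser, Basel, 1993.

\bibitem{Ne96} O.~Nevanlinna. Convergence of Krylov methods for sums of two
operators. \emph{BIT}, 36:775--785, 1996.

\bibitem{SST} D.~Sheen, I.~H. Sloan, and V.~Thom\'ee. A parallel method for
time discretization of parabolic equations based on Laplace transformation
and quadrature. \emph{IMA J. Numer. Anal.}, 23:269--299, 2003.

\bibitem{Wi} O.~Widlund. A Lanczos method for a class of nonsymmetric systems
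of linear equations. \emph{SIAM J. Numer. Anal.}, 15:801--812, 1978.

\end{thebibliography}
\end{document}
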